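\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\sm}{\mathrm{SM}}
\newcommand{\comp}{\mathrm{Comp}}
\newcommand{\uc}{\widetilde\forall}
\newcommand{\ar}{\leftarrow}
\newcommand{\lrar}{\leftrightarrow}

\title{Lloyd-Topor Completion and Relative Tightness:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lloyd-Topor Completion and Relative Tightness}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lifschitz and Yang showed that if a Lloyd-Topor program is tight relative to a
set~$\Gamma$ of sentences then, among the models of~$\Gamma$, its general stable
models are exactly the models of its completion. We derive this theorem, at full
strength, directly from the definition of the operator SM. The proof rests on two
short inductions on first-order formulas. It uses no grounding, infinitary
formulas or reducts, and no earlier theorem about stable models.
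\end{abstract}

\section{Introduction}

Fages \cite{fag94} discovered that completion captures the stable models of a
logic program whose positive dependencies are well-founded. Erdem and Lifschitz
\cite{erd03} extended his result to programs with nested expressions, counting
only the dependencies that are active in a given model. For the general stable
model semantics, which is defined by a second-order sentence $\sm[F]$, theorems
of this kind were obtained by Ferraris, Lee and Lifschitz \cite{fer09}, by Lee and
Meng \cite{lee11}, and by Lifschitz and Yang \cite{ly13}. This note gives a simpler
proof of the main theorem of \cite{ly13}.

That theorem deals with programs whose completion is adequate under a
set~$\Gamma$ of assumptions. Take, for instance, the program
\begin{equation}\label{ex}
\begin{array}{rcl}
p(x)&\ar&\exists y\,(e(x,y)\land p(y)),\\
e(x,y)&\ar&\neg\neg e(x,y).
\end{array}
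\end{equation}
In its stable models $e$ is an arbitrary relation and $p$ is empty. Its completion
amounts to
\begin{equation}\label{excomp}
\forall x\,(p(x)\lrar\exists y\,(e(x,y)\land p(y))),
\end{equation}
which is weaker: it holds also in the one-element interpretation where $p$ and~$e$
are true. The difference disappears under the assumption
\begin{equation}\label{exgamma}
\forall xyz\,\neg(e(x,y)\land e(y,z)).
\end{equation}
The theorem accounts for this by a property of the program called tightness
relative to~$\Gamma$.

The proof in \cite[Sections~7 and~8]{ly13} has several layers. To get from stable
models to completion, it puts the program in Clark normal form, appeals to the
invariance of SM under intuitionistic equivalence, and applies
\cite[Theorem~11]{fer09}. For the converse, it grounds the program into an
infinitary propositional formula and uses Truszczynski's theorem relating SM to
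the reducts of such formulas \cite[Theorem~5]{tru12}. Three more lemmas are then
needed: a version of Fages' theorem for infinitary programs, and two lemmas that
carry tightness and completion over to the grounding.

The closest later work generalizes the Fages-style step. Fandinno and Lifschitz
\cite{fan22} show, for propositional programs, that only strictly positive
occurrences of atoms need to be counted as dependencies; Bartholomew and Lee
\cite{bar19} use such occurrences in predicate dependency graphs. The Main Lemma
of Fandinno, Lifschitz and Temple \cite[Sections~6 and~7]{flt} equates stability
with completion for ``completable'' first-order theories, provided that a graph of
ground atoms associated with the interpretation has no infinite walks. A proof
along that route would consist of the proof of their lemma, a conversion of the
program to completable form, and an argument relating walks in that graph to
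$\Gamma$-tightness.

Our proof leaves the program as it is and builds no graph of ground atoms. If a
model of the completion is not stable, then the definition of SM provides a
nonempty set of tuples that can be removed from its predicates. Each removed tuple
is supported by a rule, and the body of that rule refers to a removed tuple in
turn. The rules met in this way already form a chain of the kind that
$\Gamma$-tightness forbids.

The individual ideas are known. Descending along supporting rules is the idea of
\cite{fag94,erd03}, and removing a single atom is the usual way to show that stable
models are supported. Lemma~\ref{lem1} below is a basic fact from \cite{fer09}.
Lemma~\ref{lem2} is a first-order counterpart of a lemma on reducts from the
journal version of \cite{ly13}, restated as \cite[Lemma~1]{fan22}; strictly
positive atoms play a similar role in \cite{flt}. Our contribution is to show that
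these two facts, each proved here in a few lines, give the whole theorem with none
of the layers above.

Sections~\ref{sec:rev1} and~\ref{sec:rev2} recall the definitions. The theorem is
stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}.

\section{Review: Programs, Completion, and Stable Models}\label{sec:rev1}

Formulas are first-order formulas with equality, built using $\bot$, $\land$,
$\lor$, $\to$, $\forall$ and~$\exists$. Negation $\neg F$ is shorthand for
$F\to\bot$, and $\uc F$ is the universal closure of~$F$. We reserve the word
\emph{atom} for formulas $p(\mathbf t)$, where $p$ is a predicate constant other
than equality and $\mathbf t$ is a tuple of terms.

A \emph{rule} is an expression $A\ar G$, where the head~$A$ is an atom and the
body~$G$ is any formula. A finite set~$\Pi$ of rules is called a \emph{Lloyd-Topor
program}; as a sentence, it is the conjunction of the formulas $\uc(G\to A)$. Let
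$\mathbf p$ be the list of the predicate constants, other than equality, that occur
in~$\Pi$.

The completion $\comp[\Pi]$ \cite{llo84,ly13} is the conjunction, over all $p$
in~$\mathbf p$, of the sentences
\begin{equation}\label{comp}
\forall\mathbf x\Bigl(p(\mathbf x)\lrar
\bigvee_j\exists\mathbf y^j\,(\mathbf x=\mathbf t^j\land G^j)\Bigr).
\end{equation}
Here $p(\mathbf t^j)\ar G^j$ ranges over the rules of~$\Pi$ with $p$ in the head,
$\mathbf y^j$ lists the free variables of that rule, and $\mathbf x$ is a tuple of
distinct new variables. Tuples are equated componentwise.

To define SM \cite[Section~2]{fer09}, take for each $p$ in~$\mathbf p$ a predicate
variable~$u_p$ of the same arity, and let $\mathbf u$ be the list of these
variables. For formulas whose atoms are formed from~$\mathbf p$, define $F^*$
recursively:
\begin{itemize}
\item $p(\mathbf t)^*$ is $u_p(\mathbf t)$;
\item $F^*$ is $F$ if $F$ is $\bot$ or an equality;
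\item $(F\land G)^*$ is $F^*\land G^*$, and $(F\lor G)^*$ is $F^*\lor G^*$;
\item $(\forall xF)^*$ is $\forall xF^*$, and $(\exists xF)^*$ is $\exists xF^*$;
\item $(F\to G)^*$ is $(F^*\to G^*)\land(F\to G)$.
\end{itemize}
Then $\sm[\Pi]$ is the sentence
$$\Pi\land\neg\exists\mathbf u\,(\mathbf u<\mathbf p\land\Pi^*),$$
where $\mathbf u<\mathbf p$ says that every $u_p$ is a subset of~$p$ and at least
one of these inclusions is proper. The models of $\sm[\Pi]$ are the \emph{stable
models} of~$\Pi$.

\section{Review: Chains}\label{sec:rev2}

An occurrence of an atom in a formula is \emph{positive} if it lies in the
antecedents of an even number of implications, and \emph{strictly positive} if it
lies in no antecedent. It is \emph{nonnegated} if it lies in no subformula
$F\to\bot$. Thus a strictly positive occurrence of an atom is both positive and
nonnegated.

Following \cite[Sections~4 and~5]{ly13}, we call a sequence
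\begin{equation}\label{chain}
R_0\xrightarrow{\;B_1\;}R_1\xrightarrow{\;B_2\;}\cdots\xrightarrow{\;B_n\;}R_n
\end{equation}
a \emph{chain of length~$n$} in~$\Pi$ if
\begin{itemize}
\item each $R_i$ is a rule $p_i(\mathbf t^i)\ar G_i$ obtained from a rule of~$\Pi$
by an arbitrary renaming of its free and bound variables;
\item no two of these rules share a variable, free or bound;
\item each label $B_i$ is an atom $p_i(\mathbf s^i)$ with a positive nonnegated
occurrence in~$G_{i-1}$.
\end{itemize}
(In the terminology of \cite{ly13}, these are the paths with variable-disjoint
vertices in the rule dependency graph.) If $C$ is the chain~(\ref{chain}) then its
\emph{chain formula}~$F_C$ is
$$\bigwedge_{i=1}^n\mathbf s^i=\mathbf t^i\;\land\;\bigwedge_{i=0}^nG_i.$$

For example, two copies of the first rule of~(\ref{ex}), joined by the label
$p(y_0)$, form a chain with the chain formula
$$y_0=x_1\land\exists y_0\,(e(x_0,y_0)\land p(y_0))
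\land\exists y_1\,(e(x_1,y_1)\land p(y_1)).$$
As the first conjunct shows, a variable that is bound in a rule can be free
in~$F_C$.

\section{Main Theorem}\label{sec:main}

A Lloyd-Topor program~$\Pi$ is \emph{tight relative to} a set~$\Gamma$ of
sentences, or \emph{$\Gamma$-tight}, if for some $n\geq1$ all chains~$C$ of
length~$n$ in~$\Pi$ satisfy the condition
$$\Gamma,\ \comp[\Pi]\models\uc\neg F_C.$$

\medskip\noindent{\bf Main Theorem} (Lifschitz and Yang \cite{ly13}){\bf .}
{\em For every set~$\Gamma$ of sentences and every $\Gamma$-tight Lloyd-Topor
program~$\Pi$,
$$\Gamma\models\sm[\Pi]\lrar\comp[\Pi].$$}

\noindent{\bf Example.} Program~(\ref{ex}) is tight relative to
assumption~(\ref{exgamma}), with $n=1$. The body of its second rule has no
nonnegated atoms, so every chain of length~1 begins with a copy of the first rule.
The body of that copy gives elements $x,y$ with $e(x,y)$ and $p(y)$.
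By~(\ref{excomp}), $e(y,z)$ holds for some~$z$, contrary to~(\ref{exgamma}).

\section{Proof}\label{sec:proof}

Fix a Lloyd-Topor program~$\Pi$ and an interpretation~$I$. We begin by spelling
out what the two sides of the equivalence say about~$I$.

An \emph{entry} is a pair $(p,\mathbf d)$ such that $p$ is in~$\mathbf p$ and the
tuple~$\mathbf d$ belongs to the extent of~$p$ in~$I$. Under an
assignment~$\sigma$ of values to the object variables, an atom $p(\mathbf t)$
\emph{denotes} the pair consisting of $p$ and the value of~$\mathbf t$. A rule
\emph{supports} an entry under~$\sigma$ if, under~$\sigma$, its head denotes that
entry and its body is true. The right-to-left halves of the
equivalences~(\ref{comp}) are together equivalent to~$\Pi$, and the left-to-right
halves assert the existence of supporting rules. Hence:
\begin{itemize}
\item[(C)] $I$ satisfies $\comp[\Pi]$ iff $I$ satisfies $\Pi$ and every entry is
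supported by a rule of~$\Pi$ under some assignment.
\end{itemize}

Given a set $D$ of entries, we evaluate starred formulas by letting $u_p$ be the
extent of~$p$ without the tuples~$\mathbf d$ such that $(p,\mathbf d)\in D$. So for
an atom~$A$, the formula $A^*$ is true iff $A$ is true and does not denote a member
of~$D$. The values of~$\mathbf u$ with $\mathbf u<\mathbf p$ correspond exactly to
the nonempty sets~$D$. Call $D$ \emph{removable} if it makes $\uc(G^*\to A^*)$ true
for every rule $A\ar G$ of~$\Pi$. Since $\Pi^*$ is equivalent to the conjunction of
these formulas with~$\Pi$, we have:
\begin{itemize}
\item[(S)] $I$ satisfies $\sm[\Pi]$ iff $I$ satisfies $\Pi$ and no nonempty set of
entries is removable.
\end{itemize}

In the two lemmas, $D$ is any set of entries, $\sigma$ is any assignment, and $G$
is any formula whose atoms are formed from~$\mathbf p$.

\begin{lemma}\label{lem1}
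If $G^*$ is true under~$\sigma$ then so is~$G$.
\end{lemma}

\noindent{\bf Proof.} By induction on~$G$. The claim is clear for atoms,
equalities and~$\bot$. If $G$ is an implication then it is a conjunct of~$G^*$. The
remaining cases follow from the monotonicity of $\land$, $\lor$, $\forall$
and~$\exists$. \qed

\medskip
Say that $G$ is \emph{lost} under~$\sigma$ if $G$ is true and $G^*$ is false
under~$\sigma$.

\begin{lemma}\label{lem2}
If $G$ is lost under~$\sigma$ then some atom occurring strictly positively in~$G$
denotes a member of~$D$ under an assignment that differs from~$\sigma$ at most on
variables bound in~$G$.
\end{lemma}

\noindent{\bf Proof.} By induction on~$G$, for all $\sigma$ at once. A lost atom
denotes a member of~$D$. Equalities and~$\bot$ are never lost. In each of the other
cases we find a lost immediate subformula that is not an antecedent, and apply the
induction hypothesis to it.
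\begin{itemize}
\item If $H\land K$ is lost, take a conjunct whose star is false. If $H\lor K$ is
lost, take a true disjunct.
\item If $\forall xH$ is lost, take $H$ with a value of~$x$ that makes $H^*$ false.
If $\exists xH$ is lost, take $H$ with a value of~$x$ that makes $H$ true.
\item If $H\to K$ is lost then $H^*\to K^*$ is false, so that $H^*$ is true and
$K^*$ is false. By Lemma~\ref{lem1}, $H$ is true, and hence so is~$K$. Thus $K$ is
lost. \qed
\end{itemize}

\noindent{\bf From stability to completion.} Let $I$ satisfy $\sm[\Pi]$, and
therefore~$\Pi$. Suppose that an entry~$\alpha$ is not supported by any rule under
any assignment, and let $D=\{\alpha\}$. Consider a rule $A\ar G$ of~$\Pi$ and an
assignment that makes $G^*$ true. By Lemma~\ref{lem1}, $G$ is true. Then $A$ is
true, because $I$ satisfies~$\Pi$, and $A$ does not denote~$\alpha$, because
$\alpha$ is unsupported. So $A^*$ is true. Thus $D$ is removable, contrary to~(S).
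By~(C), $I$ satisfies $\comp[\Pi]$.

\medskip\noindent{\bf From completion to stability.} Let $\Pi$ be $\Gamma$-tight,
with $n$ as in the definition, and let $I$ satisfy $\Gamma$ and $\comp[\Pi]$.
Suppose that $I$ is not stable. By (C) and~(S), there is a nonempty removable
set~$D$. Choose $\alpha_0\in D$, and perform the following step for
$i=0,\dots,n$.

By~(C), the entry $\alpha_i\in D$ is supported by a rule $R_i=(A_i\ar G_i)$ under
an assignment~$\sigma_i$. Rename the variables of~$R_i$, adjusting $\sigma_i$
accordingly, so that none of them occurs in $R_0,\dots,R_{i-1}$ and none is both
free and bound in~$R_i$.\footnote{Renaming bound variables apart from free ones has
to be among the renamings allowed in a chain, or the theorem would be false.
Without it, every chain of length~1 in the program
$p(a)\ar x\neq a\land\exists x\,p(x)$ would have a contradictory chain formula. Yet
a two-element interpretation in which $p$ holds only for~$a$ satisfies the
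completion of this program and is not stable.}
Under~$\sigma_i$ the formula $A_i^*$ is false, because $\alpha_i\in D$. Since $D$
is removable, $G_i^*$ is false too, so that $G_i$ is lost. By Lemma~\ref{lem2}, we
can change $\sigma_i$ on the bound variables of~$G_i$ so that an atom~$B_{i+1}$
occurring strictly positively in~$G_i$ denotes some $\alpha_{i+1}\in D$. The free
variables of~$R_i$ keep their values, so $R_i$ still supports $\alpha_i$
under~$\sigma_i$.

The rules $R_0,\dots,R_n$ share no variables. Consequently a single
assignment~$\sigma$ agrees with each~$\sigma_i$ on all variables of~$R_i$, free and
bound. Under~$\sigma$, the bodies $G_0,\dots,G_n$ are true, and for $i=1,\dots,n$
both $B_i$ and~$A_i$ denote~$\alpha_i$. These two atoms therefore have the same
predicate constant, and their arguments have the same values. It follows that the
rules~$R_i$ and the labels $B_1,\dots,B_n$ form a chain~$C$ of length~$n$, and that
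$F_C$ is true in~$I$ under~$\sigma$. As $I$ satisfies $\Gamma$ and $\comp[\Pi]$,
this contradicts the choice of~$n$. The theorem is proved. \qed

\section{Conclusion}

Both directions of the theorem of Lifschitz and Yang can be read off the
definition of SM. An unsupported entry of a model can be removed by itself, and a
nonempty removable set of supported entries yields satisfied chain formulas for
chains of every length. The results on infinitary formulas used in the original
proof have other applications, but this theorem does not depend on them.

Every label of the chain constructed above occurs strictly positively in the
preceding body. So the same proof applies when the entailment in the definition of
$\Gamma$-tightness is required only for chains with this property, in agreement
with the findings of \cite{fan22,flt}.

\end{document}
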